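# Randomized Work Stealing versus Sharing in Large-scale Systems with Preemptive LCFS Servers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under work stealing, idle servers probe for waiting jobs. Under work sharing, servers with waiting jobs probe for idle servers. When both strategies get the same probe budget, sharing has the lower mean response time below some critical load and stealing has it above that load.

For first-come-first-served (FCFS) servers, Van Houdt found that more variable job sizes favor stealing. We ask whether this is a property of stealing or of the order of service.

We keep the two strategies and let the servers use preemptive-resume last-come-first-served (LCFS) scheduling. Arrivals are Poisson, and a transfer instantly moves the youngest waiting job without loss of service. For every job size distribution with a finite mean, every load below one and every positive probe rate, we prove that the steady state queue length converges to an explicit modified geometric law as the number of servers grows. This gives the limiting critical load in closed form. It is precisely the curve that Van Houdt obtained as a bound for FCFS. The effect of variability is reversed: more variable job sizes favor sharing, and the critical load can be arbitrarily close to one. It always exceeds $\phi-1\approx0.618$, where $\phi$ is the golden ratio.

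## I. Introduction

A distributed system can even out its load in two ways. With work stealing, an idle server looks for a server that has waiting jobs. With work sharing, a server that has waiting jobs looks for an idle one. In the randomized versions of these strategies [1], the search consists of probes sent to randomly chosen servers.

Probes are costly, so Minnebo and Van Houdt [2] compared the two strategies under a common budget of $R$ probes per server per time unit. They assumed Poisson arrivals of rate $\lambda$ per server and exponential job sizes with mean one. In the large-system limit, sharing then has the lower mean response time exactly when $\lambda<L(1/(1+R))$, where

$$L(x)=\frac{2}{1+\sqrt{1+4x}}$$

is the positive root $\lambda$ of $x\lambda^2=1-\lambda$. Note that $L$ is decreasing and $L(1)=\phi-1$.

Van Houdt [3] extended the comparison to FCFS servers with phase-type job sizes, using a mean field model. He concluded that variability favors stealing, with critical loads as low as about $1/2$. He also came across the curve

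$$\lambda^*(R)=L(\gamma(R)),\qquad \gamma(s)=\frac{1-E[e^{-sS}]}{s}, \tag{1}$$

where $S$ is the job size. For FCFS this curve is only a bound. It bounds the critical load from above when $S$ has a decreasing hazard rate, and from below when the hazard rate is increasing [3, Proposition 5].

The curve (1) moves the wrong way: it rises when the job sizes become more variable. This raises the question studied here. *Is (1) the exact critical load of some system, so that the gain of stealing under variable job sizes depends on the order of service?*

The answer is yes. It suffices to replace FCFS by preemptive-resume LCFS, with a transferred job keeping the service it has received. For this system, defined in Section II, our contributions are as follows. Apart from 5), they concern the limit in which the number of servers tends to infinity.

1. For any job size distribution with mean one, any $\lambda<1$ and any probe rate $r>0$, the steady state fraction of servers with at least $k\ge1$ jobs converges to $\lambda\rho^{k-1}$, where $\rho=\lambda\gamma(r(1-\lambda))$. The mean response time converges to $1/(1-\rho)$.
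2. With equal budgets, sharing is better than stealing if and only if $\lambda<\lambda^*(R)$.
3. The sharing regions of two distributions are nested if and only if their Laplace transforms are ordered. In particular, the sharing region grows with the job size in the convex order.
4. We give sharp bounds on $\lambda^*(R)$. For all $\lambda\in(1/2,1)$ and $0<R<\lambda^2/(1-\lambda)$, we exhibit job sizes for which sharing wins under LCFS but not in the FCFS model of [3].
5. For $\lambda<\phi-1$ and any finite number of servers, sharing matches the performance of stealing with strictly fewer probes.

The reversal can be explained as follows. A sharing probe succeeds with probability $1-\lambda$, while a stealing probe succeeds when it finds a waiting job. Under FCFS, a new job waits for the remainder of an old one, and variability makes this remainder long. Under LCFS, an old job waits for a new one, and a probe can cut the wait short. The relevant quantity is then the mean of the minimum of $S$ and an independent exponential time of rate $R$, which is $\gamma(R)$. A minimum is concave, so variability makes it smaller and stealing probes fail more often.

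Most of the work goes into the convergence in 1). To our knowledge, steady state convergence for these strategies had been established for exponential job sizes [2], and for FCFS with finite buffers and a class of Coxian distributions with decreasing hazard rate [4]. Related results for other policies assume a decreasing hazard rate (shortest of $d$ FCFS queues [5]) or a load below $1/2$ (Join-Idle-Queue [6]). Our theorem needs none of these restrictions. It is specific to LCFS, and we make no claim about convergence under FCFS. In place of monotonicity, the proof uses two correlation inequalities that together force the idle fraction to be constant. This is the pattern of the passivity theorem of control theory [7].

That local scheduling affects the comparison was already observed by Dandamudi [8], in simulations with FCFS and round robin. The value of migrating partly served jobs when sizes are highly variable was shown by Harchol-Balter and Downey [9]. These works do not derive a boundary for equal probe budgets.

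Section II describes the system. Section III sets up a mean field model, Section IV proves the two inequalities, and Section V proves convergence. The strategies are compared in Section VI. Sections VII and VIII treat bounds and small probe rates, and Section IX concludes.

## II. System description and strategies

We make the following assumptions.

1. There are $N$ servers of unit speed with unlimited buffers. They receive independent Poisson streams of jobs of rate $\lambda\in(0,1)$.
2. Job sizes are independent copies of a random variable $S>0$ with $E[S]=1$.
3. Each server keeps its jobs on a stack and serves the top one. An arrival is placed on top, and the interrupted job later resumes where it stopped.
4. Probes and transfers take no time. A transfer moves the youngest waiting job, that is, the second job from the top, to an idle server. The job keeps its remaining size.

As in [3], the job in service is never moved. We write $\bar H(x)=P[S>x]$ and $g(s)=E[e^{-sS}]$. Then $\int_0^\infty\bar H(x)dx=1$, and $\gamma(s)=\int_0^\infty e^{-sx}\bar H(x)dx$ decreases strictly from $1$ to $0$.

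The strategies are those of [2], [3]. Each has a parameter $r>0$, and each probe goes to a server chosen uniformly among all $N$.

1. *Sharing:* a server with at least two jobs sends probes at Poisson rate $r$. A transfer occurs if the probed server is idle.
2. *Stealing:* an idle server sends probes at Poisson rate $r$. A transfer occurs if the probed server has at least two jobs.

Let $f^N_{k+}(t)$ be the fraction of servers with at least $k$ jobs, and let $b^N=f^N_{1+}$. Under either strategy, a server with a waiting job passes a job to a uniformly chosen idle server at rate

$$q^N(t)=r\,(1-b^N(t)). \tag{2}$$

For a given $r$, the two strategies therefore generate the same queues. They differ only in the number of probes sent.

By the *plain queue* we mean a single such server without transfers. Let $\tau(x)$ be the time it takes a job in the plain queue to receive $x$ units of service. This is an M/G/1 busy period started by an amount of work $x$, so the classical busy period formulas (see, e.g., [10]) give

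$$E[\tau(x)]=\frac{x}{1-\lambda},\qquad E\big[e^{-s(1-\lambda\gamma(s))\tau(x)}\big]=e^{-sx}\quad(s>0). \tag{3}$$

A plain queue that starts empty never has more work than a stationary one with the same input. It is therefore empty with probability at least $1-\lambda$ at every time.

**Proposition 1.** *For all $N$ and $r$, the system is a positive recurrent regenerative process. In steady state, the response time of a job is stochastically at most $\tau(S)$, and*

$$E[f^N_{1+}]=\lambda,\qquad E[f^N_{2+}]\le\lambda^2 .$$

*Proof.* Tag a job of size $x$. Transfers go to idle servers only, so the only jobs ever placed above it are external arrivals at its current server. The current server is a predictable choice among independent Poisson streams. These arrivals thus form a Poisson stream of rate $\lambda$ with i.i.d. sizes, independent of $x$ and of the history before the tagged job arrived.

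Consider the remaining work of the tagged job and of all jobs above it. It decreases at unit rate, jumps up at these arrivals, and can only jump down at transfers. The response time is therefore at most a copy of $\tau(x)$.

Now start the system empty. By (3), the expected number of jobs present with original size above $x$ is always at most $N\lambda E[S;S>x]/(1-\lambda)$. Apply Markov's inequality with $x=0$ and with a large $x$. This gives a constant $K$ such that, at every time, the total work is at most $K$ with probability at least $1/2$. The system is then empty $K$ time units later with probability at least $e^{-N\lambda K}/2$. Hence the cycles between successive entries into the empty state have a finite mean.

All work that arrives in a cycle is served in that cycle, so $E[f^N_{1+}]=\lambda$. A server with at least two jobs is working on a job that found its server busy on arrival. Poisson arrivals see time averages, so such jobs bring work at rate $\lambda^2$ per server. ∎

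From now on the $N$-server system is in steady state.

## III. Mean field model

We describe the system from the point of view of the jobs. The *cover* of a job is the list $z=(z_1,\dots,z_k)$ of remaining sizes of the jobs above it, read from the top. A job is in service exactly when its cover is the empty list $\emptyset$. Define

$$\kappa(\emptyset)=\emptyset,\qquad \kappa(z_1)=\emptyset,\qquad \kappa(z_1,z_2,z_3,\dots,z_k)=(z_1,z_3,\dots,z_k)\quad (k\ge2).$$

A transfer from a server replaces the cover $z$ of *every* job at that server by $\kappa(z)$. Indeed, the top job stays uncovered, the second job becomes uncovered at its new server, and each lower job loses the second entry of its cover. The evolution of a cover thus depends on the rest of the system only through $q^N$. In particular, it does not depend on the jobs underneath.

This suggests the following model. Let $q:[0,\infty)\to[0,r]$ be a deterministic measurable function. The *$q$-queue* $(U_t)$ is the list of remaining sizes in a plain queue to which $\kappa$ is applied at the points of an independent Poisson process of intensity $q(t)$. Put

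$$\ell(s,t)=\int_s^t 1[U_v=\emptyset]\,dv .$$

This is the service received in $[s,t]$ by a job whose cover is $U$. For a bounded measurable function $F(y,z)$ of a remaining size and a cover, define

$$\nu^q_t(F)=\lambda\int_0^t E_{s,\emptyset}\big[F(S-\ell(s,t),U_t);\ \ell(s,t)<S\big]\,ds . \tag{4}$$

Here $E_{s,\emptyset}$ refers to the $q$-queue started empty at time $s$, and $S$ is independent of $U$. The mass of the jobs in service is

$$m^q(t)=\lambda\int_0^t E_{s,\emptyset}\big[1[U_t=\emptyset]\,\bar H(\ell(s,t))\big]\,ds . \tag{5}$$

The mean field model of an initially empty system is obtained by imposing $q=r(1-m^q)$. We do not need to solve this equation. Instead, we substitute the sample path $q^N$ into the deterministic map $q\mapsto\nu^q$.

Let $\nu^N_t(F)$ be $1/N$ times the sum of $F(y,z)$ over the jobs of the $N$-server system that arrived in $(0,t]$ and are present at time $t$.

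**Proposition 2.** *For every $T$ there is a constant $C=C(\lambda,r,T)$ such that, for all $t\le T$, $|F|\le1$ and rate functions $q,q'$,*

$$|\nu^q_t(F)-\nu^{q'}_t(F)|\le C\int_0^T|q(s)-q'(s)|\,ds, \tag{6}$$

$$E\,|\nu^N_t(F)-\nu^{q^N}_t(F)|\le C/\sqrt N . \tag{7}$$

*Proof.* Poisson processes of intensities $q$ and $q'$ can be coupled so that they differ on $[0,T]$ with probability at most $\int_0^T|q-q'|$. This gives (6) with constant $2\lambda T$.

For (7), let $\tilde P_t$ be the transition kernel of the pair $(y,z)$ for a job in the plain queue. All functions are set to zero once the job has left. Fix $t$ and $F$, and put

$$F_s=\tilde P_{t-s}F,\qquad DF(y,z)=F(y,\kappa(z))-F(y,z).$$

Let $AF(y,z)$ be the mean value of $F$ after a fresh job is put on top of $z$. Without arrivals and transfers, the state of a job follows a deterministic path $\xi_s$, which includes the service completions. Conditioning on the first arrival gives

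$$F_s(\xi_s)=e^{-\lambda(t-s)}F(\xi_t)+\int_s^t\lambda e^{-\lambda(v-s)}AF_v(\xi_v)\,dv .$$

So $F_s(\xi_s)$ is absolutely continuous in $s$, with derivative $-\lambda(AF_s-F_s)(\xi_s)$. This drift cancels the compensator of the jumps caused by arrivals on top of the job. Summing over the jobs, we obtain

$$\nu^N_t(F)=\lambda\int_0^tE[F_s(S,\emptyset)]\,ds+\int_0^tq^N(s)\,\nu^N_s(DF_s)\,ds+M, \tag{8}$$

where $M$ is the compensated sum of the jumps of $\nu^N_s(F_s)$ at arrivals and transfers. Jobs that are alone at their server need no separate treatment, because $DF_s(y,\emptyset)=0$. The same computation for a single job, integrated over its arrival time, shows that $\nu^q$ satisfies (8) with $q$ in place of $q^N$ and $M=0$.

Let $n_i$ be the number of external arrivals at server $i$ in $(0,T]$. Only the bottom job of a stack can have come from another server. Server $i$ therefore holds at most $n_i+1$ jobs counted by $\nu^N_s$. Arrivals at $i$ and transfers from $i$ occur at total rate at most $\lambda+r$, and each changes $\nu^N_s(F_s)$ by at most $2(n_i+2)/N$. Hence

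$$E[M^2]\le 4(\lambda+r)T\,E[(n_1+2)^2]/N=:C_0^2/N .$$

Let $\delta(t)$ be the supremum of the left side of (7) over $|F|\le1$ and over all times up to $t$. Then $\delta\le2\lambda T$. Subtracting the two versions of (8) and using $|DF_s|\le2$ gives

$$\delta(t)\le C_0/\sqrt N+2r\int_0^t\delta(s)\,ds .$$

Gronwall's inequality yields (7). ∎

## IV. M/G/1 LCFS queue with negative customers

The $q$-queue is an LCFS queue in which negative customers arrive at the time-varying rate $q(t)$. In this section we prove two inequalities that hold for every function $q$.

Put

$$q_*=r(1-\lambda),\qquad \rho=\lambda\gamma(q_*),\qquad\theta=q_*(1-\rho).$$

The function $\psi(y)=\lambda E[e^{-q_*(S-y)};S>y]$ has integral $\rho$ over $(0,\infty)$. Let $\zeta$ be the probability measure on lists that has mass $1-\rho$ at $\emptyset$ and density $(1-\rho)\psi(z_1)\cdots\psi(z_k)$ on lists of length $k$.

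Product forms of this kind are familiar for LCFS queues, also with negative customers [11]. The geometric queue length in part (a) below is known as well [12]. Part (b) is an identity of the type introduced by Hatano and Sasa in statistical physics [13].

**Proposition 3.**

*(a) The measure $\zeta$ is the law of the plain queue, started empty, at an independent exponential time of rate $\theta$.*

*(b) Let $U$ be the $q$-queue with $U_0\sim\zeta$, and let*

$$V_s(z)=(q(s)-q_*)\big(1[z=\emptyset]-(1-\rho)\big).$$

*Then, for all $t$ and all bounded measurable functions $F$ on lists,*

$$E\Big[F(U_t)\exp\Big(-\int_0^tV_s(U_s)\,ds\Big)\Big]=\zeta(F). \tag{9}$$

*In particular, $\zeta$ is stationary when $q\equiv q_*$.*

*Proof.* (a) Let $\zeta'(F)=\theta E\int_0^\infty e^{-\theta t}F(U_t)dt$ for the plain queue started empty. A nonempty state has the form $(y,z)$, where $y$ is the remaining size of the job in service and $z$ is the list which that job found on arrival. While it is in service, a job of size $S$ that arrives at time $s$ contributes

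$$\int_0^Se^{-\theta(s+\tau(S-y))}F(y,U_{s-})\,dy$$

to the integral. By (3), $E[e^{-\theta\tau(x)}]=e^{-q_*x}$. Summing over the Poisson arrivals gives $\zeta'(dy,dz)=\psi(y)\,dy\,\zeta'(dz)$. Induction on the length of the list and normalization show that $\zeta'=\zeta$.

(b) Let $P_t$ be the transition kernel of the plain queue, and denote the left side of (9) by $\chi_t(F)$. Apply the computation that led to (8) to $e^{-\int_0^sV_v(U_v)dv}P_{t-s}F(U_s)$. This gives

$$\chi_t(F)=\zeta(P_tF)+\int_0^t\chi_s(B_sP_{t-s}F)\,ds, \tag{10}$$

where $B_sF=q(s)(F\circ\kappa-F)-V_sF$. The operators $B_s$ are uniformly bounded. By Gronwall's inequality, (10) has only one solution whose total variation is locally bounded. It remains to check that $\chi_t\equiv\zeta$ is a solution.

Under $\zeta$ the length is geometric and the entries are i.i.d. Deleting one entry of a nonempty list therefore gives back the law $\zeta$, so

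$$\zeta(F\circ\kappa)-\zeta(F)=(1-\rho)\big(F(\emptyset)-\zeta(F)\big).$$

We also have $\zeta(V_sF)=(q(s)-q_*)(1-\rho)(F(\emptyset)-\zeta(F))$. The terms with $q(s)$ cancel, leaving

$$\zeta(B_sF)=\theta\big(F(\emptyset)-\zeta(F)\big).$$

By (a), $\zeta(P_tF)=\theta e^{\theta t}\int_t^\infty e^{-\theta s}P_sF(\emptyset)\,ds$. Differentiating in $t$ and integrating back gives

$$\zeta(F)=\zeta(P_tF)+\theta\int_0^t\big(P_sF(\emptyset)-\zeta(P_sF)\big)\,ds .$$

This is (10) for $\chi_t\equiv\zeta$. ∎

In the rest of this section $U_0\sim\zeta$, and we write

$$u^q(t)=P[U_t=\emptyset].$$

This is the mean rate at which a job of infinite size would be served. The first inequality says that $u^q$ tends to be high when $q$ is high.

**Proposition 4.** *For all $q$ and $T$ we have $1-\lambda\le u^q\le1$ and*

$$\int_0^T(q(t)-q_*)\big(u^q(t)-(1-\rho)\big)\,dt\ \ge\ 0 . \tag{11}$$

*Proof.* The $q$-queue has no more work than the plain queue with the same initial state and arrivals. By Proposition 3(a), the latter is distributed at time $t$ as an initially empty plain queue at an independent random time. It is therefore empty with probability at least $1-\lambda$. For (11), take $F=1$ in (9) and apply Jensen's inequality. ∎

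The second inequality says that $m^q$ tends to be high when $u^q$ is high. It holds up to a boundary term, measured by

$$\varepsilon(T)=\frac1T\int_0^TE[(S-x)^+]\,dx .$$

Since $E[S]<\infty$, we have $\varepsilon(T)\to0$ as $T\to\infty$.

**Proposition 5.** *There are constants $C_1,C_2>0$, depending only on $\lambda$, such that for all $q$ and $T$*

$$0\le\int_0^T(\lambda-m^q(t))\,dt\le\frac{T\varepsilon(T)}{1-\lambda}, \tag{12}$$

$$\int_0^T(m^q(t)-\lambda)^2dt\le C_1\int_0^Tu^q(t)\,(m^q(t)-\lambda)\,dt+C_2\,T\varepsilon(T). \tag{13}$$

*Proof.* We drop the superscript $q$ and put $a=1-\lambda$. For $0\le s\le t\le T$, let

$$c(s,t)=E\big[1[U_s=\emptyset]\,1[U_t=\emptyset]\,\bar H(\ell(s,t))\big].$$

By the Markov property, (5) becomes

$$m(t)=\lambda\int_0^t\frac{c(s,t)}{u(s)}\,ds . \tag{14}$$

The key fact is that *both* marginals of $c$ are close to $u$. Define

$$d_-(t)=u(t)-\int_0^tc(s,t)\,ds,\qquad d_+(s)=u(s)-\int_s^Tc(s,t)\,dt .$$

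On each sample path, change variables to $x=\ell(s,t)$ and use $\int_0^\infty\bar H=1$. This gives

$$d_-(t)=E\Big[1[U_t=\emptyset]\int_{\ell(0,t)}^\infty\bar H(x)dx\Big],\qquad d_+(s)=E\Big[1[U_s=\emptyset]\int_{\ell(s,T)}^\infty\bar H(x)dx\Big].$$

Thus $0\le d_\pm\le1$. By Fubini's theorem, $d_-$ and $d_+$ have the same integral $\Delta$ over $[0,T]$. One more change of variables shows that

$$\Delta=E\int_0^{\ell(0,T)}\int_v^\infty\bar H(x)\,dx\,dv\le T\varepsilon(T).$$

By (14), $\int_0^T(\lambda-m)\,dt=\lambda\int_0^T(d_+/u)\,ds$. Since $u\ge a$, this proves (12).

Now let $w(s,t)=u(t)/u(s)\in[a,1/a]$, and let $\Lambda=\iint c\,(w-1)^2$. All double integrals are over $0\le s\le t\le T$. Equation (14) can be rewritten as

$$\frac{u(t)(m(t)-\lambda)}{\lambda}=\int_0^tc(s,t)\,(w(s,t)-1)\,ds-d_-(t). \tag{15}$$

Square (15) and integrate over $t$. Using $u\ge a$, $d_-^2\le d_-$, and the Cauchy–Schwarz inequality with $\int_0^tc(s,t)ds\le1$, we get

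$$\frac{a^2}{\lambda^2}\int_0^T(m-\lambda)^2dt\le2\Lambda+2\Delta . \tag{16}$$

To bound $\Lambda$, note that Taylor's formula gives $w-1\ge\log w+\frac{a^2}{2}(w-1)^2$ for $0<w\le1/a$. The logarithmic term nearly cancels, because the two marginals of $c$ nearly agree:

$$\iint c\,\log w=\int_0^T(d_+-d_-)\log u\,dt\ \ge\ \Delta\log a .$$

Integrating (15) over $t$ therefore yields

$$\frac1\lambda\int_0^Tu\,(m-\lambda)\,dt\ \ge\ \frac{a^2}{2}\Lambda-(1-\log a)\Delta . \tag{17}$$

Eliminating $\Lambda$ between (16) and (17) proves (13). ∎

## V. Model validation

We now prove that the model is exact in the limit. Proposition 4 makes $u$ positively correlated with the transfer rate. Proposition 5 makes it positively correlated with the busy fraction. By (2) these two quantities move in opposite directions, so neither can fluctuate.

**Theorem 1.** *Consider the system of Section II with any $\lambda\in(0,1)$, any $r>0$ and any job size distribution on $(0,\infty)$ with mean one. Let $\rho=\lambda\gamma(r(1-\lambda))$. In steady state,*

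$$\lim_{N\to\infty}E\,\big|f^N_{k+}-\lambda\rho^{k-1}\big|=0\qquad\text{for all }k\ge1,$$

*and the mean response time converges to $1/(1-\rho)$.*

*Proof. Step 1: the busy fraction concentrates.* Fix $T$, and write $m=m^{q^N}$ and $u=u^{q^N}$. Let $\hat b^N(t)$ be the fraction of servers working on a job that arrived after time $0$. Then $\hat b^N\le b^N$, and (7) with $F=1[z=\emptyset]$ gives $E|\hat b^N(t)-m(t)|\le C/\sqrt N$. Since $E[b^N(t)]=\lambda$,

$$E|b^N(t)-m(t)|\le E[b^N(t)-\hat b^N(t)]+\frac{C}{\sqrt N}\le E[\lambda-m(t)]+\frac{2C}{\sqrt N}.$$

Propositions 4 and 5 hold for every rate function, so they apply to each sample path of $q^N$. By (12),

$$\frac1TE\int_0^T|b^N-m|\,dt\le\eta:=\frac{\varepsilon(T)}{1-\lambda}+\frac{2C}{\sqrt N}. \tag{18}$$

By (2) we have $q^N-q_*=-r(b^N-\lambda)$, so (11) reads

$$\int_0^T(b^N-\lambda)\big(u-(1-\rho)\big)\,dt\le0 . \tag{19}$$

We first use the lower bound in (12), and then (19) together with $|u-(1-\rho)|\le1$. This gives

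$$\int_0^Tu\,(m-\lambda)\,dt\le\int_0^T\big(u-(1-\rho)\big)(m-\lambda)\,dt\le\int_0^T|b^N-m|\,dt .$$

Inserting this in (13) and using (18), we find

$$\frac1TE\int_0^T(m-\lambda)^2dt\le C_1\eta+C_2\varepsilon(T).$$

By stationarity and the Cauchy–Schwarz inequality,

$$E|b^N(0)-\lambda|=\frac1TE\int_0^T|b^N-\lambda|\,dt\le\eta+\sqrt{C_1\eta+C_2\varepsilon(T)} .$$

Letting first $N\to\infty$ and then $T\to\infty$ shows that $E|b^N(0)-\lambda|\to0$.

*Step 2: identification of the limit.* By Step 1 and stationarity, $E\int_0^t|q^N(s)-q_*|\,ds\to0$ for each $t$. Let $F$ be a function of the cover alone, with $|F|\le1$. By (6) and (7),

$$E|\nu^N_t(F)-\nu^{q_*}_t(F)|\to0\qquad(N\to\infty). \tag{20}$$

Define $\bar\nu^N_t(F)$ like $\nu^N_t(F)$, but with the sum running over all jobs present. Its law does not depend on $t$. The additional jobs arrived before time $0$, so Proposition 1 gives

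$$E|\bar\nu^N_t(F)-\nu^N_t(F)|\le\lambda\int_t^\infty P[\tau(S)>x]\,dx . \tag{21}$$

The right side does not depend on $N$, and it vanishes as $t\to\infty$ because $E[\tau(S)]<\infty$.

Let $U$ be the stationary $q_*$-queue of Proposition 3, for which $u\equiv1-\rho$. The Markov property, used as in (14), and the change of variables $x=\ell(s,t)$ give

$$\nu^{q_*}_t(F)=\frac{\lambda}{1-\rho}\,E\Big[F(U_t)\int_0^{\ell(0,t)}\bar H(x)\,dx\Big].$$

The work in $U$ is at most that in a stable plain queue, so $\ell(0,t)\to\infty$ almost surely. As $U_t\sim\zeta$, it follows that $\nu^{q_*}_t(F)\to\lambda\zeta(F)/(1-\rho)$. Combining this with (20) and (21), we obtain

$$\bar\nu^N_0(F)\to\frac{\lambda\,\zeta(F)}{1-\rho}\quad\text{in }L^1 .$$

A server has at least $k$ jobs exactly when it holds a job whose cover has length $k-1$, and that job is unique. Taking for $F$ the indicator of this length gives $f^N_{k+}\to\lambda\rho^{k-1}$. Taking $F=1$ shows that the mean queue length tends to $\lambda/(1-\rho)$, and Little's law completes the proof. ∎

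For exponential job sizes, $\rho=\lambda/(1+r(1-\lambda))$, and we recover the limit found in [2].

## VI. Stealing versus Sharing

As in [2], [3], we choose $r$ separately for each strategy, so that both send $R>0$ probes per server per time unit in the limit. It is convenient to work with the constant transfer rate $q=r(1-\lambda)$.

Stealing sends $r(1-\lambda)=q$ probes, so it uses $q=R$. By Theorem 1, sharing sends

$$r\lambda\rho=\frac{\lambda^2}{1-\lambda}\,(1-g(q)) \tag{22}$$

probes in the limit. This expression increases strictly in $q$, from $0$ to $\lambda^2/(1-\lambda)$. For $R<\lambda^2/(1-\lambda)$, sharing therefore uses

$$q_{share}=g^{-1}\big(1-R(1-\lambda)/\lambda^2\big).$$

For $R\ge\lambda^2/(1-\lambda)$ every $r$ is affordable, and the limiting mean response time can be brought arbitrarily close to one. In that case we set $q_{share}=\infty$ and $\gamma(\infty)=0$.

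**Theorem 2.** *For any job size distribution on $(0,\infty)$ with mean one and any budget $R>0$, the limiting mean response times under preemptive LCFS are*

$$W_{steal}=\frac{1}{1-\lambda\gamma(R)},\qquad W_{share}=\frac{1}{1-\lambda\gamma(q_{share})}.$$

*With $\lambda^*(R)$ as in (1), $W_{share}-W_{steal}$ has the same sign as $\lambda-\lambda^*(R)$.*

*Proof.* The formulas follow from Theorem 1. As $\gamma$ is strictly decreasing, $W_{share}<W_{steal}$ if and only if $q_{share}>R$. This holds exactly when (22), evaluated at $q=R$, is less than $R$. That condition reads $\lambda^2\gamma(R)<1-\lambda$, or $\lambda<L(\gamma(R))$. The same equivalences hold with all inequalities reversed. ∎

The effect of variability can now be described completely.

**Theorem 3.** *Let $S_1$ and $S_2$ be positive job sizes with mean one, Laplace transforms $g_1,g_2$ and LCFS critical loads $\lambda_1^*,\lambda_2^*$. The following are equivalent:*

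1. *$g_1(s)\le g_2(s)$ for all $s>0$;*
2. *$\lambda_1^*(R)\le\lambda_2^*(R)$ for all $R>0$.*

*They hold whenever $S_1$ is smaller than $S_2$ in the convex order. They imply that, for all $\lambda$ and $R$, neither $W_{steal}$ nor $W_{share}$ is larger for $S_2$ than for $S_1$.*

*Proof.* Condition 1) is equivalent to $\gamma_1\ge\gamma_2$, which is equivalent to 2) because $L$ is strictly decreasing. The convex order implies 1), since $x\mapsto e^{-sx}$ is convex. Under 1), the probe rate (22) is no larger for $S_2$, so $q_{share}$ is no smaller. Together with $\gamma_2\le\gamma_1$, this gives the last claim. ∎

Thus variability helps both strategies, while it moves the boundary in favor of sharing.

For an example, let $H_n$ be the hyperexponential distribution that has mean $n$ with probability $1/(n+1)$ and mean $1/n$ otherwise. It has mean one and squared coefficient of variation (SCV) $2n-3+2/n$, and

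$$\gamma_n(R)=\frac{1}{n+1}\Big(\frac{n}{1+nR}+\frac{n}{n+R}\Big)\to0\qquad(n\to\infty). \tag{23}$$

Table I shows that the effect is large even for a small budget.

| Job size | SCV | $R=1/5$ | $R=1$ | $R=5$ |
|---|---|---|---|---|
| Deterministic | 0 | 0.635 | 0.695 | 0.855 |
| Exponential | 1 | 0.649 | 0.732 | 0.873 |
| $H_{10}$ | 17.2 | 0.768 | 0.874 | 0.932 |
| $H_{100}$ | 197.02 | 0.949 | 0.981 | 0.989 |

*Table I. The load $\lambda^*(R)$ below which sharing is better, computed from (1).*

## VII. Bounds

### A. General bounds

Let $h(x)=(1-e^{-x})/x$.

**Corollary 1.** *For every job size distribution on $(0,\infty)$ with mean one and every $R>0$,*

$$\lambda^*(R)\ge L(h(R))>\phi-1,$$

*and the first inequality is an equality for deterministic job sizes. If $\sigma=E[S^2]$ is finite, then*

$$\lambda^*(R)\le L(h(\sigma R)),$$

*and this is the best possible upper bound for the given $\sigma$.*

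*Proof.* Jensen's inequality gives $g(R)\ge e^{-R}$. Hence $\gamma(R)\le h(R)<1$, with $\gamma(R)=h(R)$ when $S=1$.

Next, $\gamma(R)=E[S\,h(RS)]$, and $h(x)=\int_0^1e^{-xv}dv$ is convex. The size-biased version of $S$ has mean $\sigma$, so Jensen's inequality gives $\gamma(R)\ge h(\sigma R)$.

For sharpness when $\sigma>1$, take the distribution with mean one on the two points $\delta$ and $1+(\sigma-1)/(1-\delta)$. Its second moment is $\sigma$, and $\gamma(R)\to h(\sigma R)$ as $\delta\downarrow0$. ∎

The lower bound $L(h(R))$ appears in [3, Corollary 3] for FCFS with an increasing hazard rate. Under LCFS it holds for all job sizes and is attained. By (23), there is no pair $(\lambda,R)$ for which stealing wins for all job size distributions.

### B. Comparison with FCFS

Let $\pi^{F}_{2+}$ be the probability of having two or more jobs in the FCFS mean field model of [3], with $r=R/(1-\lambda)$. For phase-type job sizes, sharing is better than stealing in that model if and only if $\pi^F_{2+}<1-\lambda$ [3, Theorem 3]. This is always the case when $\lambda<1/2$ or $R>\lambda^2/(1-\lambda)$ [3, Corollary 2], a bound whose tightness is illustrated numerically in [3]. By Theorem 2, sharing also wins there under LCFS. At every interior point of the remaining region, the two disciplines can disagree.

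**Corollary 2.** *Let $1/2<\lambda<1$ and $0<R<\lambda^2/(1-\lambda)$. For job sizes $H_n$ with $n$ large enough, sharing is better than stealing under LCFS, but not in the FCFS mean field model of [3].*

*Proof.* The claim for LCFS follows from (23) and Theorem 2.

By [3, Section IV], $\pi^F_{2+}/\lambda$ is the stationary probability that a job is waiting at a server that is always busy. At this server the services form a renewal process, jobs join the waiting room at rate $\lambda$, and negative customers remove them at rate $R$.

The elapsed service time has density $\bar H_n$. It tends to infinity in probability, because $\int_0^x\bar H_n(y)dy\le(x+1)/(n+1)$. Given that it equals $x$, the number of waiting jobs stochastically dominates the length at time $x$ of an initially empty M/M/1 queue with arrival rate $\lambda$ and service rate $R$. The probability that this queue is nonempty tends to $\min(1,\lambda/R)$ as $x\to\infty$. Hence

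$$\liminf_{n\to\infty}\pi^F_{2+}\ge\min(\lambda,\lambda^2/R)>1-\lambda. \qquad ∎$$

## VIII. Small probe rates

Under FCFS, the limit of the critical load as $R\to0$ depends on the job size distribution [3, Section IX]. Under LCFS it does not.

**Proposition 6.** *For every job size distribution on $(0,\infty)$ with mean one, $\lambda^*(R)$ decreases to $\phi-1$ as $R\downarrow0$. If $E[S^2]<\infty$, then*

$$\lambda^*(R)=\phi-1+\frac{(\phi-1)^2}{2\sqrt5}\,E[S^2]\,R+o(R).$$

*Proof.* We have $\gamma(R)\uparrow1$ and $L(1)=\phi-1$. With a finite second moment, $\gamma(R)=1-E[S^2]R/2+o(R)$. Differentiating $xL(x)^2+L(x)=1$ gives $L'(1)=-(\phi-1)^2/\sqrt5$. ∎

The golden ratio also has a meaning in systems of finite size.

**Proposition 7.** *Let $\lambda<\phi-1$ in the system of Section II. For every $N$, every $r>0$ and every job size distribution, sharing with parameter $r$ has the same response time distribution as stealing with parameter $r$, and a strictly smaller overall probe rate.*

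*Proof.* The two strategies generate the same queues. By Proposition 1, stealing sends $r(1-\lambda)$ probes per server per time unit and sharing sends at most $r\lambda^2$. Finally, $\lambda^2<1-\lambda$ when $\lambda<\phi-1$. ∎

## IX. Conclusions and future work

We determined the large-system steady state of randomized work stealing and sharing with preemptive LCFS servers, for all job sizes with a finite mean and all loads below one. The curve $L(\gamma(R))$, a bound under FCFS, is the exact boundary between the two strategies in this system. Variability moves it in favor of sharing, so the advantage that stealing draws from variable job sizes depends on the order of service.

We assumed that a partly served job can be moved at no cost, and it would be useful to know how a migration delay changes the boundary. Our proof also uses the fact that a cover evolves without reference to the jobs beneath it. This fails when the oldest waiting job is transferred, and it has no direct analogue under processor sharing. We leave both variants open.

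## References

[1] D. L. Eager, E. D. Lazowska and J. Zahorjan. A comparison of receiver-initiated and sender-initiated adaptive load sharing. *Performance Evaluation*, 6, 1986.

[2] W. Minnebo and B. Van Houdt. A fair comparison of pull and push strategies in large distributed networks. *IEEE/ACM Transactions on Networking*, 22, 2014.

[3] B. Van Houdt. Randomized work stealing versus sharing in large-scale systems with non-exponential job sizes. arXiv:1810.13186.

[4] B. Van Houdt. Global attraction of ODE-based mean field models with hyperexponential job sizes. arXiv:1811.05239.

[5] M. Bramson, Y. Lu and B. Prabhakar. Asymptotic independence of queues under randomized load balancing. *Queueing Systems*, 71, 2012.

[6] S. Foss and A. L. Stolyar. Large-scale Join-Idle-Queue system with general service times. arXiv:1605.05968.

[7] G. Zames. On the input-output stability of time-varying nonlinear feedback systems, Part I. *IEEE Transactions on Automatic Control*, 11, 1966.

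[8] S. P. Dandamudi. The effect of scheduling discipline on sender-initiated and receiver-initiated adaptive load sharing in homogeneous distributed systems. Technical Report TR-95-25, Carleton University, 1995.

[9] M. Harchol-Balter and A. B. Downey. Exploiting process lifetime distributions for dynamic load balancing. *ACM Transactions on Computer Systems*, 15, 1997.

[10] S. Asmussen. *Applied Probability and Queues*, 2nd edition. Springer, 2003.

[11] X. Chao, M. Miyazawa and M. Pinedo. *Queueing Networks: Customers, Signals and Product Form Solutions*. Wiley, 1999.

[12] O. Kella, B. Zwart and O. Boxma. Some time-dependent properties of symmetric M/G/1 queues. *Journal of Applied Probability*, 42, 2005.

[13] T. Hatano and S. Sasa. Steady-state thermodynamics of Langevin systems. *Physical Review Letters*, 86, 2001.
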